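# The Price of Systematic Encoding for Random Access in DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random access coverage depth problem, $k$ information strands are encoded by a generator matrix $G$, and encoded strands are read uniformly at random, without errors, until a requested information strand can be decoded. The largest expected number of reads over all requests is denoted by $T_{\max}(G)$. Gruica, Bar-Lev, Ravagnani and Yaakobi suggested that systematic generator matrices are always preferable, and showed that recovery balanced codes need exactly $k$ reads in systematic form.

We determine how much can be lost by encoding a *given* linear code systematically. Over every finite field, and among $k$-dimensional codes of unrestricted length, the worst ratio between the best systematic and the best unrestricted value of $T_{\max}$ is $\ln k-3\ln\ln k+O(1)$. A ratio of $(1-o(1))\ln k$ occurs even for asymptotically optimal codes. More generally, we find up to a constant factor how many strands systematic encoding can force to be slower by a given factor. For the average over all requests, the ratio is less than $2$. Finally, we construct recovery balanced codes with non-systematic generator matrices satisfying $T_{\max}\le(\pi^2/12+\varepsilon)k$ over every finite field, and $T_{\max}<0.812k$ over all sufficiently large finite fields.

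## 1. Introduction

A DNA storage system keeps its data in an unordered pool of strands, and a sequencer returns random samples from this pool. The cost of answering a query therefore depends on how many samples it takes. Bar-Lev, Sabary, Gabrys and Yaakobi [1] formalized this as the *coverage depth problem*. In its random access version, the user asks for one of $k$ information strands. Uncoded storage needs $k$ reads in expectation, and suitable linear codes need fewer.

We start from the work of Gruica, Bar-Lev, Ravagnani and Yaakobi [2]. They proved that the expected recovery times of the *encoded* strands always average to $k$, and called a code *recovery balanced* if these expectations are all equal. A systematic encoder of such a code has expectation exactly $k$, so they regarded these codes as poor candidates for random access. They also compared random systematic and unrestricted matrices numerically, and left open the problem of proving that systematic matrices are better [2, Remark 3 and Section 7].

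Later work has mostly optimized over all matrices of a given dimension. Constructions for small $k$ appear in [3, 4, 5], and [4] reaches $(\pi^2/12+o(1))k$ over large fields. Hofmeister, Bitar and Yaakobi [6] reach about $0.7869k$ with LT codes. Bar-Lev, Elishco and Gabrys [7] prove an asymptotic lower bound of $\pi k/4$ for symmetric ensembles of bounded column weight. The conjecture of [2] that duality preserves recovery balance was proved in [8]. To our knowledge, the gap between the systematic and non-systematic encoders of one code has not been quantified.

In this paper we show that this gap is unbounded, and we determine its worst case up to an additive constant. All our comparisons are between encoders of the same code. They do not decide whether the best matrix of a given size can be chosen systematic, and they do not conflict with the comparison of random matrices in [2].

Section 2 states the problem and the main result. Section 3 proves the upper bound, together with a bound for the average over all requests. Section 4 gives the matching construction. Section 5 shows that recovery balanced codes can have expectation well below $k$, and Section 6 lists some open questions.

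## 2. Problem Statement

Throughout, $q$ is a prime power, $2\le k\le n$, and $[n]=\{1,\dots,n\}$. Let $G\in\mathbb F_q^{k\times n}$ have rank $k$, columns $g_1,\dots,g_n$, and row space $\mathcal C$. A *read* is a uniformly random column of $G$, and reads are independent.

Following [2], $\tau_i(G)$ is the number of reads until the standard basis vector $e_i$ lies in their span, and $\tilde\tau_j(G)$ is the number until $g_j$ does. Put
$$T_{\max}(G)=\max_{i\in[k]}\mathbb E[\tau_i(G)],\qquad T_{\rm ave}(G)=\frac1k\sum_{i=1}^k\mathbb E[\tau_i(G)].$$
Let $T_q(n,k)$ be the minimum of $T_{\max}$ over all such matrices, and let $T_q(k)=\liminf_{n}T_q(n,k)$. Repeating all columns equally often does not change $T_{\max}$, so $T_{\max}(G)\ge T_q(k)$. By [1], $T_q(k)\ge(k+1)/2$.

We use three facts from [2].

- **(F1)** $\mathbb E[\tilde\tau_j(G)]$ depends only on $\mathcal C$ and $j$ [2, Claim 2].
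- **(F2)** $\sum_{j=1}^n\mathbb E[\tilde\tau_j(G)]=kn$ [2, Theorem 1].
- **(F3)** If the permutation automorphism group of $\mathcal C$ is transitive, then $\mathcal C$ is recovery balanced, that is, $\mathbb E[\tilde\tau_j(G)]=k$ for all $j$ [2, Corollary 3].

Since the order of the columns is irrelevant, we call $G$ **systematic** if $e_1,\dots,e_k$ all occur among its columns. The following example shows that this restriction can be harmful.

**Example 1.** Let $q=9$ and $k=3$, and let the columns of $G$ represent the $24$ projective points of Hamming weight two. This is a triangle, as in [3], with its vertices left out. Monomial matrices permute these points transitively, so the code is recovery balanced. Each of its systematic generator matrices therefore has $T_{\max}=3$.

Let $b_r$ count the $r$-sets of columns whose span misses $e_1$. Then $b_0=1$, $b_1=24$, $b_2=\binom{24}2-2\binom82=220$, $b_3=8^2+\binom83=120$, and $b_r=\binom8r$ for $r\ge4$. By symmetry and [2, Lemma 1],
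$$T_{\max}(G)=\sum_{r=0}^{23}\frac{b_r}{\binom{23}r}\approx2.991<3.$$

**Problem 1 (The price of systematic encoding).** Let $T(\mathcal C)$ and $T_{\rm sys}(\mathcal C)$ be the minimum of $T_{\max}$ over all generator matrices of $\mathcal C$ and over its systematic ones, respectively. For $s\ge1$, let
$$N_s(\mathcal C)=\min_{G}\ \bigl|\{i\in[k]:\mathbb E[\tau_i(G)]>s\,T(\mathcal C)\}\bigr|,$$
where $G$ ranges over the systematic generator matrices of $\mathcal C$. How large can $T_{\rm sys}(\mathcal C)/T(\mathcal C)$ and $N_s(\mathcal C)$ be?

In the next two statements, $\mathcal C$ ranges over all $k$-dimensional linear codes over $\mathbb F_q$, of any length.

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that, for all $q$, all $k$ and all real $s\ge1$,
$$\left\lfloor \frac{c_1k}{s^3e^s}\right\rfloor\le\max_{\mathcal C}N_s(\mathcal C)\le\frac{c_2k}{s^3e^s}.$$
One can take $c_1=1/1200$ and, in the range $s\ge24$, $c_2=e^{12}$.

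**Corollary 1.** There is an absolute constant $k_0$ such that, for all $q$ and all $k\ge k_0$,
$$\ln k-3\ln\ln k-8\ \le\ \sup_{\mathcal C}\frac{T_{\rm sys}(\mathcal C)}{T(\mathcal C)}\ \le\ \ln k-3\ln\ln k+13.$$

*Proof.* We have $T_{\rm sys}(\mathcal C)>sT(\mathcal C)$ if and only if $N_s(\mathcal C)\ge1$. For $s=\ln k-3\ln\ln k+a$ with $a$ fixed, $s^3e^s=(1+o(1))e^ak$. Apply Theorem 1 with $a=-8$ and $a=13$, noting that $e^8>1200$. ∎

The problem can be restated in terms of the columns of any one generator matrix.

**Claim 1.** For every generator matrix $G$ of $\mathcal C$, the number $N_s(\mathcal C)$ is the codimension of
$$F=\langle g_j:\mathbb E[\tilde\tau_j(G)]\le sT(\mathcal C)\rangle\le\mathbb F_q^k.$$

*Proof.* Up to the order of its rows, a systematic generator matrix is specified by an *information set*, that is, a set $I\subseteq[n]$ indexing a basis of columns. By (F1), its expectations are $\mathbb E[\tilde\tau_j(G)]$ for $j\in I$. At most $\dim F$ of these are at most $sT(\mathcal C)$. Equality is obtained by choosing a basis of $F$ among the columns that define it and extending it to an information set. ∎

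## 3. Upper Bounds for All Codes

In this section we prove the upper bound of Theorem 1. We first pass to continuous time, and then give two estimates that transfer information from the vectors $e_i$ to the columns of $G$.

### 3.1. Reading in continuous time

As is standard for coupon collector problems, and as in [6, 7], let the reads arrive according to a Poisson process of rate $\lambda$. Each column is then read independently at rate $\lambda/n$.

Write $V(t,u]$ for the span of the reads in the time interval $(t,u]$. Let $\sigma_v$ be the first time $t$ at which $v\in V(0,t]$. The waiting times between reads have mean $1/\lambda$ and are independent of the columns read, so
$$\mathbb E[\sigma_{e_i}]=\frac{\mathbb E[\tau_i(G)]}{\lambda},\qquad \mathbb E[\sigma_{g_j}]=\frac{\mathbb E[\tilde\tau_j(G)]}{\lambda}.$$

The next lemma is a standard estimate for "new better than used" distributions [9].

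**Lemma 1.** Let $v\ne0$ and $f(t)=\Pr[\sigma_v>t]$.

1. For $t,u>0$ we have $f(t+u)\le f(t)f(u)$. Consequently, $\mathbb E[\sigma_v]\le u/(1-f(u))$.
2. If $\mathbb E[\sigma_v]\le1$, then $f(2)\le1/2$ and $f(t)\le e^{1-t}$ for all $t\ge0$.

*Proof.* If $\sigma_v>t+u$, then $v$ lies in neither of the independent spaces $V(0,t]$ and $V(t,t+u]$. This gives the first inequality, and hence $\mathbb E[\sigma_v]\le u\sum_{r\ge0}f(u)^r$.

In part 2, $f(2)\le1/2$ is Markov's inequality. Put $h(t)=\int_t^\infty f$. By part 1,
$$h(t)\le f(t)\,\mathbb E[\sigma_v]\le-h'(t),$$
so $h(t)\le e^{-t}$. For $t\ge1$, monotonicity gives $f(t)\le h(t-1)\le e^{1-t}$. For $t<1$ the bound is trivial. ∎

### 3.2. Essential reads

In this subsection we assume $\lambda\ge T_{\max}(G)$, so that Lemma 1(2) applies to every $e_i$.

**Notation 1.** Fix a nonempty set $X\subseteq[n]$. An *$X$-read* is a read of a column indexed by $X$. Put
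$$M=\frac{\lambda|X|}{n},\qquad p(t)=\frac1{|X|}\sum_{j\in X}\Pr[\sigma_{g_j}>t].$$
A read made by time $u$ is **essential at time $u$** if its column is not in the span of the other reads made by time $u$.

The $X$-reads arrive at rate $M$. By the Mecke equation [10, Theorem 4.1], seen from any one read, the other reads form a Poisson process with the original law. Hence, for $0<t\le u$,
$$\mathbb E\bigl[\#\{X\text{-reads in }(0,t]\text{ that are essential at time }u\}\bigr]=Mt\,p(u).\tag{1}$$

Both of the following lemmas rest on one observation. If $e_i$ is recovered twice, from disjoint sets of reads, then no read with a nonzero coefficient in the first recovery is essential.

**Lemma 2.** If the columns indexed by $[n]\setminus X$ span a subspace $F$ of codimension $N$, then
$$1-p(4)\ge\frac N{8M}.$$

*Proof.* Choose $N$ standard basis vectors that are independent modulo $F$. Let $I$ index those among them that lie in both $V(0,2]$ and $V(2,4]$. By Lemma 1(2), $\mathbb E|I|\ge N/4$.

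Express each $e_i$ with $i\in I$ as a linear combination of the reads in $(0,2]$. Let $Q$ be the set of $X$-reads having a nonzero coefficient in at least one of these expressions. Modulo $F$, the span of $Q$ contains $|I|$ independent vectors, so $|Q|\ge|I|$.

No read in $Q$ is essential at time $4$. By (1), $2M(1-p(4))\ge\mathbb E|Q|\ge N/4$. ∎

**Lemma 3.** For every $t>0$,
$$p(t+2)\le\frac{p(t)}2+\frac{ke^{1-t}}{2Mt}.$$

*Proof.* Condition on the reads up to time $t$, and put $V=V(0,t]$. Let $K$ be the set of $X$-reads that are essential at time $t$, and let $U$ be the span of all the other reads up to time $t$. The columns $v_r$ of the reads $r\in K$ form a basis of $V/U$.

Let $Y$ be the number of standard basis vectors outside $V$. The remaining ones span a subspace of $V$ of codimension at most $Y$. We can therefore choose at least $|K|-Y$ of them that are independent modulo $U$.

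Let $I$ index those chosen vectors that also lie in $V(t,t+2]$. By Lemma 1(2), the conditional expectation of $|I|$ is at least $(|K|-Y)/2$. For $i\in I$, write
$$e_i=u_i+\sum_{r\in K}c_{ir}v_r,\qquad u_i\in U.$$
The matrix $(c_{ir})$ has rank $|I|$, so it has at least $|I|$ nonzero columns. The corresponding reads are not essential at time $t+2$.

A read that is not essential never becomes essential later. Thus at most $|K|-|I|$ of the $X$-reads in $(0,t]$ are essential at time $t+2$. Taking expectations and using (1) and Lemma 1(2), we obtain
$$Mt\,p(t+2)\le\frac{\mathbb E|K|+\mathbb E[Y]}2\le\frac{Mt\,p(t)+ke^{1-t}}2.\qquad∎$$

### 3.3. The number of slow strands

Lemma 2 is strongest when $M$ is small, and Lemma 3 when $M$ is large. Combining them eliminates $M$.

*Proof of the upper bound in Theorem 1.* Since $N_s(\mathcal C)\le k$, the range $1\le s<24$ is covered by enlarging $c_2$. Assume that $s\ge24$ and $N=N_s(\mathcal C)\ge1$.

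Choose $G$ with $T_{\max}(G)=T(\mathcal C)$, set $\lambda=T(\mathcal C)$, and let
$$X=\{j\in[n]:\mathbb E[\sigma_{g_j}]>s\}.$$
By Claim 1, $X$ is nonempty and Lemma 2 applies with this $N$. Moreover,
$$s<\int_0^\infty p(t)\,dt<\infty.\tag{2}$$

We first bound the initial part of this integral. For $j\in X$, put $\varepsilon_j=\Pr[\sigma_{g_j}\le4]$. Lemma 1(1) gives $\varepsilon_j<4/s$. Let $\ell=\lfloor s/8\rfloor$, so that $\ell\ge s/12$ and $\ell\varepsilon_j\le1/2$. For $t\ge s/2\ge4\ell$, the same lemma gives
$$\Pr[\sigma_{g_j}\le t]\ge1-(1-\varepsilon_j)^\ell\ge\frac34\ell\varepsilon_j\ge\frac{s\varepsilon_j}{16}.$$
Averaging over $X$ and applying Lemma 2, we get $1-p(t)\ge sN/(128M)$ for all $t\ge s/2$.

Now set
$$\delta=\frac{s^2N}{512M},\qquad L=s+\delta-5.$$
Since $L\ge3s/4$, we have
$$\int_0^Lp(t)\,dt\le L-\frac s4\cdot\frac{sN}{128M}=s-5.$$
By (2), the remaining part $Z=\int_L^\infty p(t)\,dt$ satisfies $Z>5$.

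On the other hand, integrating Lemma 3 over $t\ge L$ gives
$$Z-2\le\int_{L+2}^\infty p(t)\,dt\le\frac Z2+\frac{ke^{1-L}}{2ML}.$$
Hence $ke^{1-L}/(ML)\ge Z-4>1$. Using $e^\delta\ge e\delta$, we conclude that
$$k>MLe^{L-1}\ge M\cdot\frac{3s}4\cdot e^{s-5}\delta=\frac{3}{2048\,e^5}\,s^3e^sN.$$
Since $2048/3<e^7$, this gives $N<e^{12}k/(s^3e^s)$. ∎

### 3.4. The average over all requests

For the average expectation, a direct argument gives a small constant.

**Theorem 2.** For every generator matrix $G$ of $\mathcal C$ there is a systematic generator matrix $G'$ of $\mathcal C$ with
$$T_{\rm ave}(G')\le2T_{\rm ave}(G)-1.$$

*Proof.* We count reads in discrete time and put $a_j=\mathbb E[\tilde\tau_j(G)]$. Let $r_1<\dots<r_k$ be the positions of the reads that increase the dimension of the span. Their indices form a random information set $B$.

The $r$-th read has index $j$ and increases the dimension with probability $\Pr[\tilde\tau_j\ge r]/n$. Therefore $\Pr[j\in B]=a_j/n$, and
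$$\mathbb E\sum_{j\in B}a_j=\frac1n\sum_{j=1}^na_j^2.$$
The same probabilities, together with Jensen's inequality and (F2), give
$$\mathbb E\sum_{\ell=1}^kr_\ell=\frac1{2n}\sum_{j=1}^n\mathbb E[\tilde\tau_j(\tilde\tau_j+1)]\ge\frac1{2n}\sum_{j=1}^na_j^2+\frac k2.$$

The $\ell$-th smallest of $\tau_1(G),\dots,\tau_k(G)$ is at least $r_\ell$, so the left-hand side is at most $kT_{\rm ave}(G)$. Hence some information set $B$ satisfies $\sum_{j\in B}a_j\le2kT_{\rm ave}(G)-k$. Take $G'$ to be systematic on $B$. ∎

## 4. Codes Without a Good Systematic Encoder

In this section we prove the lower bound of Theorem 1. We store certain information strands only as differences of pairs of columns. By the birthday effect, some pair is completed early. A prescribed column, however, is rarely read, and it is masked by a dense combination of the other information strands.

**Proposition 1.** Let $s\ge1$, and let $N$ be an integer with $1\le N\le k/(1200s^3e^s)$. Over every $\mathbb F_q$ there are a rank-$k$ matrix $G$ with $n\le14s^2k$ columns and an integer $\lambda\le1.02k$ such that:

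1. $T_{\max}(G)\le\lambda$;
2. every information set contains at least $N$ indices $j$ with $\mathbb E[\tilde\tau_j(G)]>s\lambda$.

*Proof.* Set
$$t=s+1,\quad x=\lceil3t^2\rceil,\quad J=2x^2,\quad m=k-N,\quad M=4Nx.$$
We have $t\le2s$ and $x\le13s^2$. Thus $N+4Mte^t\le1200Ns^3e^s\le k$, that is,
$$m\ge4Mte^t.\tag{3}$$

The columns of $G$ are $x$ copies of each of $e_1,\dots,e_m$, together with the pairs
$$w_{ab},\qquad w_{ab}+e_{m+a}\qquad(a\in[N],\ b\in[J]).$$
The vectors $w_{ab}\in\langle e_1,\dots,e_m\rangle$ will be chosen below. This matrix has rank $k$ and $n=x(m+M)$ columns.

Take $\lambda=m+M$, so that each column is read at rate $1/x$. Then $\lambda\le k+52Ns^2\le1.02k$ and $n\le14s^2k$.

*The information strands are fast.* For $i\le m$, copies of $e_i$ are read at total rate $1$, so $\mathbb E[\sigma_{e_i}]\le1$. The vector $e_{m+a}$ is recovered once both members of one of its pairs have been read. Substituting $y=1-e^{-u/x}$ and using $J-1\ge x^2$, we get
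$$
\begin{aligned}
\mathbb E[\sigma_{e_{m+a}}]&\le\int_0^\infty\bigl(1-(1-e^{-u/x})^2\bigr)^J\,du
=x\int_0^1(1+y)(1-y^2)^{J-1}\,dy\\
&\le x\int_0^\infty e^{-x^2y^2}\,dy+\frac x{2J}=\frac{\sqrt\pi}2+\frac1{4x}<1.
\end{aligned}
$$
This proves part 1 for every choice of the $w_{ab}$.

*Choice of the masks.* Let $S\subseteq[m]$ consist of those $i$ for which none of the $x$ designated copies of $e_i$ is read by time $t$. Let $R$ be the number of reads of paired columns by time $t$. Then $|S|$ is binomial with parameters $m$ and $e^{-t}$, the variable $R$ is Poisson with mean $Mt$, and the two are independent.

Let $\mathcal E_{ab}$ be the event that the restriction $w_{ab}|_S$ lies in the span of the restrictions $w_{a'b'}|_S$, where $(a',b')\ne(a,b)$ ranges over the pairs with a member read by time $t$.

Choose the $w_{ab}$ independently and uniformly. Given the indices read and the other masks, $\mathcal E_{ab}$ has probability at most $\min\{1,q^{R-|S|}\}\le2^{R-|S|}$. By (3),
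$$\mathbb E\bigl[2^{R-|S|}\bigr]=e^{Mt}\Bigl(1-\frac{e^{-t}}2\Bigr)^m\le e^{-Mt}.$$
Hence we can fix the masks so that, with probabilities now taken over the reads alone,
$$\sum_{a,b}\Pr[\mathcal E_{ab}]\le NJe^{-Mt}\le\frac1x.$$
The last inequality holds because $NJx=Mx^2/2\le M^3/32\le e^M$.

*The masked columns are slow.* Let $g=w_{ab}+e_{m+a}$. Suppose that $g\in V(0,t]$ and that neither member of its pair has been read. Restricting to the coordinates in $S$ shows that $\mathcal E_{ab}$ occurs. Therefore
$$\Pr[\sigma_g\le t]\le\frac{2t}x+\frac1x<\frac{3t}x\le\frac1t,$$
and so $\mathbb E[\sigma_g]\ge t\Pr[\sigma_g>t]>t-1=s$.

All columns not of this form lie in $\langle e_1,\dots,e_m\rangle$, which has codimension $N$. This proves part 2. ∎

*Proof of the lower bound in Theorem 1.* Let $N=\lfloor k/(1200s^3e^s)\rfloor$. If $N=0$ there is nothing to prove. Otherwise, the code of Proposition 1 has $T(\mathcal C)\le\lambda$, and hence $N_s(\mathcal C)\ge N$. ∎

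**Remark 1.** For fixed $s$ and growing $k$, these codes have rate at least $1/(14s^2)$. In each of their systematic encoders, a fraction of the information strands bounded away from zero has expectation above $sT(\mathcal C)$.

The full logarithmic loss also occurs for codes that are asymptotically optimal for random access. The proof does not require knowing $T_q(k)$.

**Corollary 2.** For every $q$ there are $k$-dimensional codes $\mathcal C_k$ over $\mathbb F_q$, with no restriction on their length, such that as $k\to\infty$,
$$T(\mathcal C_k)=(1+o(1))\,T_q(k),\qquad T_{\rm sys}(\mathcal C_k)=(1+o(1))\,T_q(k)\ln k.$$

*Proof.* Put $k_1=\lfloor k/\ln k\rfloor$ and $s=\ln k_1-3\ln\ln k_1-8=(1-o(1))\ln k$. For large $k$, Proposition 1 with $N=1$ gives a $k_1\times n_1$ matrix $G_1$ and an integer $\lambda_1=o(k)$.

Let $\lambda_0=\lceil T_q(k)\rceil+1$. Take a rank-$k$ matrix with $T_{\max}\le\lambda_0$ and delete $k_1$ of its rows. This does not delay the recovery of the remaining basis vectors. We obtain a $(k-k_1)\times n_0$ matrix $G_0$ of full rank with $T_{\max}(G_0)\le\lambda_0$.

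Repeat each column of $G_0$ exactly $\lambda_0n_1$ times and each column of $G_1$ exactly $\lambda_1n_0$ times. Let $\mathcal C_k$ be generated by the block diagonal matrix with these two blocks. At total rate $\lambda_0+\lambda_1$, the blocks are read at rates $\lambda_0$ and $\lambda_1$. Thus
$$T_q(k)\le T(\mathcal C_k)\le\lambda_0+\lambda_1=(1+o(1))T_q(k),$$
where we used $T_q(k)\ge(k+1)/2$.

Every information set contains a basis of the second block, so $T_{\rm sys}(\mathcal C_k)>s(\lambda_0+\lambda_1)$. The matching upper bound is Corollary 1. ∎

## 5. Recovery Balanced Codes with Expectation Below $k$

In Section 4 only a small proportion of the strands is affected. We now give recovery balanced codes with $T(\mathcal C)$ well below $k$. In every systematic encoder of these codes, *every* information strand is slower by a constant factor.

Columns of weight two and their interpretation as edges of a graph come from [3, 4], and are also used in [7]. The constant $\pi^2/12$ first appeared in [4]. The new point is that such performance is compatible with exact recovery balance.

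If an invertible linear map permutes the columns of $G$, then it induces a permutation automorphism of $\mathcal C$. By (F3), it suffices to find such maps that act transitively. Throughout this section we take $\lambda=k$.

### 5.1. Arbitrary fields

Over $\mathbb F_2$, columns of weight two do not span any $e_i$. We overcome this by translating all columns by a subspace of small dimension.

**Theorem 3.** For every $q$ and every $\varepsilon>0$ there are recovery balanced codes $\mathcal C$ over $\mathbb F_q$, of arbitrarily large dimension $k$, with
$$T(\mathcal C)\le\Bigl(\frac{\pi^2}{12}+\varepsilon\Bigr)k,\qquad T_{\rm sys}(\mathcal C)=k.$$

*Proof.* For $t>1/2$, let $y(t)\in(0,1)$ be the solution of $y=e^{-2t(1-y)}$. It decreases with $t$. We use the theorem of Erdős and Rényi [11]: if $k\rho\to2t$, then the largest component of the random graph $\mathbb G(k,\rho)$ has $(1-y(t)+o(1))k$ vertices with probability tending to $1$.

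Fix $\eta>0$ and an integer $L\ge2$, coprime to $q$, such that
$$\eta\bigl(1-y(\tfrac12+\eta)\bigr)^2>\frac1L.\tag{4}$$
Let $k\to\infty$ through multiples of $L$, and split $[k]$ into blocks of size $L$. Let $H\le\mathbb F_q^k$ be the space of vectors that are constant on each block, so that $\dim H=k/L$. The matrix $G$ has one column
$$e_i-e_j+h$$
for every triple $(i,j,h)$ with $i,j$ in different blocks and $h\in H$.

The span of the columns contains $H$ and all differences $e_i-e_j$. For any block $\beta$,
$$Le_i=\sum_{j\in\beta}e_j+\sum_{j\in\beta}(e_i-e_j),\tag{5}$$
so $G$ has rank $k$.

*Balance.* The coordinate permutations preserving the partition map $H$ to itself and act transitively on the pairs $(i,j)$.

Now fix such a pair. Since $e_i-e_j\notin H$, some linear functional $\varphi$ vanishes on $H$ and has $\varphi(e_i-e_j)=1$. For $h_0\in H$, the invertible map $v\mapsto v+\varphi(v)h_0$ permutes the columns and sends $(i,j,h)$ to $(i,j,h+h_0)$. Hence $\mathcal C$ is recovery balanced, and $T_{\rm sys}(\mathcal C)=k$.

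*Recovery.* Regard a read $(i,j,h)$ as an edge $\{i,j\}$, and fix $t\ge1/2+\eta$. The graph at time $t$ is distributed as $\mathbb G(k,\rho)$ with $\rho=1-e^{-2t/(k-L)}$, conditioned on having no edge inside a block. The conditioning event has limiting probability $e^{-t(L-1)}>0$. So with probability tending to $1$ there is a component $A$ of size $(1-y(t)+o(1))k$.

Condition on the reads up to time $t$ and on the existence of $A$. We show that each of the following holds with probability tending to $1$.

- *The space $V(0,t+\eta]$ contains $H$.* Consider a read $(i,j,h)$ in $(t,t+\eta]$ with $i,j\in A$. Summing along a path in $A$ gives $e_i-e_j+h'\in V(0,t]$ for some $h'\in H$. The new read therefore yields the uniformly random vector $h-h'\in H$, independently of the other new reads. The number of such reads is Poisson with mean $(\eta(1-y(t))^2+o(1))k$, which by (4) exceeds $\dim H$ by $\Omega(k)$. Finally, $r$ uniform vectors fail to span $H$ with probability at most $q^{\dim H-r}$.
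- *Some block is entirely connected to $A$ at time $t+\eta$.* Each vertex outside $A$ independently receives an edge to $A$ with probability at least some constant $c>0$. Each of the $k/L$ blocks therefore succeeds independently with probability at least $c^L$.

When both hold, (5) shows that $e_i\in V(0,t+\eta]$ for every $i\in A$. By the symmetry of the coordinates,
$$\limsup_{k\to\infty}\Pr[\sigma_{e_i}>t+\eta]\le y(t).$$

Applying this at one value of $t$, Lemma 1(1) gives an exponential tail bound that is uniform for large $k$. We may thus integrate the inequality, which gives
$$\limsup_{k\to\infty}\frac{T_{\max}(G)}k\le2\eta+\frac12+\int_{1/2}^\infty y(t)\,dt=2\eta+\int_0^1\frac{-\ln y}{2(1-y)}\,dy=2\eta+\frac{\pi^2}{12}.$$
Taking $\eta<\varepsilon/2$ completes the proof. ∎

### 5.2. Large fields

The constant $\pi^2/12\approx0.8225$ is not the limit for recovery balanced codes. In a graph of bounded degree, some edges are read twice, and over a large field two reads of an edge usually reveal both endpoints.

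We use a result of Lazebnik and Ustimenko [12]: for every prime power $d$ there are finite $d$-regular edge-transitive graphs of arbitrarily large girth.

**Theorem 4.** For every sufficiently large $q$ there are recovery balanced codes $\mathcal C$ over $\mathbb F_q$, of rate $1/(8(q-1)^2)$ and arbitrarily large dimension $k$, with
$$T(\mathcal C)<0.812\,k,\qquad T_{\rm sys}(\mathcal C)=k.$$

*Proof.* Let $q\ge3$, and take a $16$-regular edge-transitive graph on $[k]$ of girth greater than $2\ell$. The columns of $G$ are all vectors $ae_i+be_j$, where $\{i,j\}$ is an edge and $a,b\in\mathbb F_q^*$. There are $8k(q-1)^2$ of them, and they span $\mathbb F_q^k$. Graph automorphisms and invertible diagonal matrices together permute them transitively, so the code is recovery balanced.

By time $8u$, each edge has independently received a Poisson number of reads with mean $u$. Call an edge *double* if two of its reads are not proportional. An edge is unread with probability $e^{-u}$, and it is read but not double with probability
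$$P_q(u)=e^{-u}\sum_{r\ge1}\frac{u^r}{r!\,(q-1)^{r-1}}.$$

The vector $e_i$ is recovered if some path of read edges starts at $i$ and ends with a double edge. Let $y_r$ be the probability that no such path of length at most $r$ begins with a given edge at $i$. By the girth assumption,
$$y_0=1,\qquad y_{r+1}=e^{-u}+P_q(u)\,y_r^{15}\quad(0\le r<\ell),$$
and the $16$ branches at $i$ are independent up to depth $\ell$. Therefore
$$\frac{T_{\max}(G)}k\le8\int_0^\infty y_\ell^{16}\,du.\tag{6}$$

The value $y_\ell$ is nonincreasing in both $\ell$ and $q$, and $y_1\le2e^{-u/2}$. As $\ell,q\to\infty$, it converges for each $u>0$ to a root $y\in(0,1)$ of
$$y=e^{-u}(1+uy^{15}).$$
By convexity, this is the only root in $(0,1)$. Thus $z=e^uy$ is the smallest positive root of $z=1+\xi z^{15}$, where $\xi=ue^{-15u}$.

Put $m_r=15r+16$. Lagrange inversion gives
$$z^{16}=\sum_{r\ge0}\frac{16}{m_r}\binom{m_r}r\xi^r,$$
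and the series converges because $\xi\le1/(15e)<14^{14}/15^{15}$. By dominated convergence and termwise integration, the right-hand side of (6) tends to
$$8\sum_{r\ge0}\frac{16}{m_r}\binom{m_r}r\int_0^\infty u^re^{-m_ru}\,du=\sum_{r\ge0}\frac{128}{m_r^2}\prod_{i=0}^{r-1}\Bigl(1-\frac i{m_r}\Bigr).$$

The terms with $r<100$ sum to approximately $0.8115$, and in particular to less than $0.8117$. For $r\ge100$, the product is at most $e^{-r(r-1)/(2m_r)}\le e^{-3}$. The remaining terms thus sum to at most $128e^{-3}/(15\cdot1501)<0.0003$. Hence the right-hand side of (6) is below $0.812$ once $\ell$ and $q$ are large enough. ∎

**Remark 2.** The bound of Theorem 4 is about $3\%$ above the value $0.7869k$ obtained in [6] without any balance requirement. Since $T_{\rm ave}\le T_{\max}$, Theorems 3 and 4 also show that the factor $2$ in Theorem 2 cannot be replaced by a constant below $12/\pi^2$ over any finite field, or below $1.23$ over large ones.

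## 6. Discussion and Future Work

For a given linear code, systematic encoding costs less than a factor $2$ on average over the requests. For the worst request it can cost a factor $\ln k-3\ln\ln k+O(1)$, and no more. Recovery balance fixes the expectation of systematic encoders at $k$, but it does not prevent other encoders from doing much better. Several questions remain.

- Is $T_q(n,k)$ always attained by a systematic matrix? Here the code may change, so this form of the question in [2] remains open. Corollary 2 shows that putting a nearly optimal matrix into systematic form need not keep it nearly optimal.
- What is the best constant in Theorem 2? Over large fields it lies between $1.23$ and $2$.
- What is the infimum of $T(\mathcal C)/k$ over recovery balanced codes, and is it larger than the infimum over all linear codes?
- How short can an extremal code for Corollary 1 be? Since $T_{\rm sys}(\mathcal C)\le n$, a logarithmic ratio requires $n=\Omega(k\ln k)$. Proposition 1 gives $n=O(k\ln^2k)$.
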